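# A short convergence proof for inertial extragradient algorithms for strongly pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thong and Hieu proved that the inertial subgradient extragradient method and the inertial Tseng method, with vanishing and non-summable stepsizes, converge strongly to the solution of a strongly pseudomonotone, Lipschitz continuous variational inequality in a Hilbert space. We give one short elementary proof of both theorems. It shows that a sum of two squared distances to the solution eventually contracts at every step, and it needs no auxiliary lemma on real sequences. The argument also gives an error bound, and it allows arbitrary inertial parameters in $[0,\alpha]$ with $\alpha<1/3$, monotone or not.

*MSC:* 65K15, 47H05, 47J20

*Keywords:* Variational inequality; Strong pseudomonotonicity; Inertial method; Subgradient extragradient method; Tseng's method

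## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is an operator. We consider the variational inequality of finding $p\in C$ with

$$\langle Ap,x-p\rangle\ge 0\quad\forall x\in C. \tag{VIP}$$

The extragradient method of Korpelevich [1] approaches this problem with two projections onto $C$ per iteration. Censor, Gibali and Reich [2] replaced the second one by a projection onto a half-space, and Tseng [3] replaced it by an explicit correction. When $A$ is strongly pseudomonotone and Lipschitz continuous, one can use vanishing, non-summable stepsizes, which require no knowledge of the constants of $A$; see Khanh and Vuong [4].

Inertial methods go back to Polyak [5] and, for monotone operators, to Alvarez and Attouch [6]. Thong and Hieu [7, Theorems 3.1 and 3.2] added inertia to the methods of [2,3] and proved strong convergence for the operators and stepsizes just described. Their inertial parameters $\alpha_n\ge0$ are non-decreasing and bounded by $1/10$ and $\sqrt5-2$, respectively. For each method they study an energy of the form

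$$\Gamma_n=\|x_n-p\|^2-\alpha_n\|x_{n-1}-p\|^2+\mu_n\|x_n-x_{n-1}\|^2 .$$

They show in turn that $\Gamma_n$ eventually decreases, that it is bounded below, that $\sum\|x_{n+1}-x_n\|^2<\infty$, that $\lim\|x_n-p\|$ exists (by a lemma from [6]), and that the residuals vanish. A second summation and a subsequence argument then identify the limit. Hieu [8] uses the same scheme for a method with one proximal step.

The most direct related argument we know is that of Maulén, Fierro and Peypouquet [9, Proposition 8 and Theorem 9], for inertial iterations of quasi-contractive maps; see also [10]. For non-decreasing $\alpha_n$, and under a compatibility inequality between the parameters, they show that an energy similar to $\Gamma_n$ contracts. Because that energy has a negative term, a further argument leads from it back to $\|x_n-p\|$.

We also prove a contraction, but for the quantity

$$E_n=\|x_n-p\|^2+\max\big\{\|x_n-p\|^2,\ \|2x_n-x_{n-1}-p\|^2\big\}.$$

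It dominates $\|x_n-p\|^2$, so its contraction ends the proof. It contains no parameter of the algorithm, so $\alpha_n$ is never compared with $\alpha_{n+1}$. Moreover, the correction step enters through a single inequality that both methods satisfy, so one proof serves for both.

Section 2 lists the textbook facts that we use. Section 3 contains the theorems and their proofs. Section 4 evaluates the error bound for some common stepsizes.

## 2. Preliminaries

We write $P_K$ for the metric projection onto a nonempty closed convex set $K\subset H$.

**Lemma 2.1** ([11, Section 3]). *The map $P_K$ is nonexpansive. For $x\in H$ and $y\in K$, one has $y=P_Kx$ if and only if $\langle x-y,u-y\rangle\le0$ for all $u\in K$.*

The next identity follows by expanding the squares.

**Lemma 2.2.** *If $x,z,u\in H$, $t\in[0,1]$ and $w=(1-t)x+tz$, then*

$$\|w-u\|^2+t(1-t)\|z-x\|^2=(1-t)\|x-u\|^2+t\|z-u\|^2 .$$

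**Definition 2.1.** Let $\gamma,L>0$. The operator $A$ is

(i) *$\gamma$-strongly pseudomonotone on $C$* if, for $x,y\in C$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge\gamma\|y-x\|^2$;

(ii) *$L$-Lipschitz continuous on $H$* if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$.

## 3. Main results

As in [7], we assume that $A$ satisfies (i) and (ii) and that (VIP) has a solution $p$. By (i),

$$\langle Ay,y-p\rangle\ge\gamma\|y-p\|^2\quad\forall y\in C. \tag{1}$$

The left side is nonpositive if $y$ is also a solution, so $p$ is unique. The parameters are assumed to satisfy

$$0\le\alpha_n\le\alpha<\tfrac13,\qquad \tau_n>0,\qquad \lim_{n\to\infty}\tau_n=0,\qquad \sum_{n=1}^\infty\tau_n=\infty. \tag{2}$$

Since $1/10<\sqrt5-2<1/3$, the two theorems below contain Theorems 3.1 and 3.2 of [7]. We begin with the inertial subgradient extragradient method.

**Theorem 3.1.** *Under the assumptions above, let $x_0,x_1\in H$ and, for $n\ge1$,*

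$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-\tau_nAw_n),\\
T_n=\{x\in H:\langle w_n-\tau_nAw_n-y_n,\,x-y_n\rangle\le0\},\\
x_{n+1}=P_{T_n}(w_n-\tau_nAy_n).
\end{cases}$$

*Then $\{x_n\}$ converges strongly to $p$. Moreover, there is a constant $M$, independent of $n$, such that*

$$\|x_n-p\|^2\le M\prod_{k=1}^{n-1}(1+\gamma\tau_k)^{-1}\quad\forall n\ge1. \tag{3}$$

**Proof.** The definition of $T_n$ and Lemma 2.1 give $y_n=P_{T_n}(w_n-\tau_nAw_n)$. Since $P_{T_n}$ is nonexpansive,

$$\|x_{n+1}-y_n\|\le\tau_nL\|w_n-y_n\|. \tag{4}$$

Nothing else about the definition of $x_{n+1}$ will be used. Put $q_n=1+\gamma\tau_n$. Since $\alpha<\frac13$, we can fix $\theta\in(0,1)$ with $\theta(1-\alpha)>\frac23$.

*Step 1. For all large $n$,*

$$q_n\|x_{n+1}-p\|^2+\theta\|x_{n+1}-w_n\|^2\le\|w_n-p\|^2. \tag{5}$$

Write $\tau=\tau_n$, $r=\|w_n-y_n\|$ and $s=\|y_n-p\|$. Lemma 2.1, followed by (1) and Lipschitz continuity, gives

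$$\langle w_n-y_n,y_n-p\rangle\ge\tau\langle Aw_n,y_n-p\rangle\ge\gamma\tau s^2-\tau Lrs .$$

Hence $\|w_n-p\|^2\ge r^2+(1+2\gamma\tau)s^2-2\tau Lrs$. By (4), we also have $\|x_{n+1}-p\|\le s+\tau Lr$ and $\|x_{n+1}-w_n\|\le(1+\tau L)r$. So the right side of (5) minus its left side is at least

$$\gamma\tau s^2-2\tau L(2+\gamma\tau)rs+\big[1-\theta(1+\tau L)^2-(1+\gamma\tau)\tau^2L^2\big]r^2 .$$

Completing the square in $s$ bounds the sum of the first two terms below by $-\tau L^2(2+\gamma\tau)^2r^2/\gamma$. The whole expression is therefore at least $(1-\theta-O(\tau))r^2$ as $\tau\to0$, with an implied constant depending only on $\gamma$ and $L$. Since $\theta<1$ and $\tau_n\to0$, this proves (5).

*Step 2. Put*

$$z_n=2x_n-x_{n-1},\quad a_n=\|x_n-p\|^2,\quad b_n=\|z_n-p\|^2,\quad E_n=a_n+\max\{a_n,b_n\}.$$

*Then, for all large $n$,*

$$q_nE_{n+1}\le E_n. \tag{6}$$

Take $n$ so large that (5) holds and $\theta(1-\alpha)\ge\frac23q_n$. We have $w_n=(1-\alpha_n)x_n+\alpha_nz_n$. Let $c_n=\alpha_n(1-\alpha_n)\|z_n-x_n\|^2\ge0$. Lemma 2.2 with $u=p$, together with $\alpha_n\le\frac13$, gives

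$$\|w_n-p\|^2+c_n=(1-\alpha_n)a_n+\alpha_nb_n\le\tfrac23a_n+\tfrac13\max\{a_n,b_n\}=\tfrac13(a_n+E_n).$$

Lemma 2.2 with $u=x_{n+1}$, together with $c_n\ge\theta c_n$, gives

$$\theta\|x_{n+1}-w_n\|^2+c_n\ge\theta(1-\alpha_n)\|x_{n+1}-x_n\|^2\ge\tfrac23q_n\|x_{n+1}-x_n\|^2 .$$

Adding $c_n$ to both sides of (5) and multiplying by $3$, we obtain

$$q_n\big(3a_{n+1}+2\|x_{n+1}-x_n\|^2\big)\le a_n+E_n. \tag{7}$$

We use (7) twice. First, $a_n\le\frac12E_n$, so (7) implies

$$2q_na_{n+1}\le E_n .$$

Second, $x_{n+1}$ is the midpoint of $x_n$ and $z_{n+1}$. By the parallelogram law, the bracket in (7) equals $a_{n+1}+b_{n+1}+a_n$. As $q_n\ge1$, it follows that

$$q_n(a_{n+1}+b_{n+1})\le E_n .$$

These two inequalities together are (6).

By (6), the sequence $q_1\cdots q_{n-1}E_n$ is eventually non-increasing, so it is bounded above by some $M$. Since $a_n\le E_n$, this gives (3). Finally, $q_1\cdots q_{n-1}\ge\gamma\sum_{k<n}\tau_k\to\infty$, so $x_n\to p$. ∎

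We turn to the inertial Tseng method.

**Theorem 3.2.** *Under the same assumptions, let $x_0,x_1\in H$ and, for $n\ge1$,*

$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-\tau_nAw_n),\\
x_{n+1}=y_n-\tau_n(Ay_n-Aw_n).
\end{cases}$$

*Then $\{x_n\}$ converges strongly to $p$, and (3) holds for some constant $M$.*

**Proof.** Here $\|x_{n+1}-y_n\|=\tau_n\|Ay_n-Aw_n\|$, so (4) holds. The rest of the preceding proof applies unchanged. ∎

Without inertia we have $w_n=x_n$, and (5) alone gives the following.

**Corollary 3.1.** *If $\alpha_n=0$ for all $n$ in either theorem, then $(1+\gamma\tau_n)\|x_{n+1}-p\|^2\le\|x_n-p\|^2$ for all large $n$, and $x_n\to p$.*

**Remark 3.1.** Several ingredients of the proof have precedents.

(a) For the uncorrected step $x_{n+1}=y_n$, an estimate of the form (5) is [8, inequality (7)]. The resulting product bound without inertia is [8, Remark 4.5]. Describing a step only through a relative error, as in (4), is in the spirit of Solodov and Svaiter [12]; see [13] for the inertial setting.

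(b) The idea of contracting an energy, and our second use of Lemma 2.2, appear in [9].

(c) The threshold $1/3$, for non-decreasing parameters, comes from [6]. Indeed,

$$\tfrac13(a_n+b_n)=a_n-\tfrac13a_{n-1}+\tfrac23\|x_n-x_{n-1}\|^2$$

is an energy of Alvarez–Attouch type with the inertial parameter frozen at $1/3$. What we add is to take its maximum with $\frac23a_n$, which gives $\frac13E_n$, and to observe that the single inequality (7) controls both entries of this maximum.

## 4. Illustrations

The algorithms are those of [7], where numerical experiments can be found. Here we only evaluate (3) for the three non-summable stepsize sequences tested there. Since $\log(1+t)\ge t-t^2/2$ for $t\ge0$, both methods satisfy

$$\|x_n-p\|^2\le M\exp\Big(-\gamma\sum_{k<n}\tau_k+\frac{\gamma^2}{2}\sum_{k<n}\tau_k^2\Big)$$

under the assumptions of Section 3. Comparing the sums with integrals gives the following bounds.

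| Stepsize $\tau_n$ | Bound on $\Vert x_n-p\Vert^2$ |
|---|---|
| $1/\sqrt{n+1}$ | $O\big(n^{\gamma^2/2}e^{-2\gamma\sqrt n}\big)$ |
| $1/(n+1)$ | $O(n^{-\gamma})$ |
| $1/((n+1)\log(n+1))$ | $O\big((\log n)^{-\gamma}\big)$ |

The constants depend on the problem, the parameters and the starting points. We do not claim that these bounds are sharp.

## 5. Conclusions

For strongly pseudomonotone, Lipschitz continuous operators and vanishing, non-summable stepsizes, both convergence theorems of [7] follow from the one-step estimate (5) and the contraction (6). The proof uses only basic properties of projections and of the Hilbert norm. It also removes the monotonicity assumption on the inertial parameters, admits any upper bound for them below $1/3$, and gives the error estimate (3).
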